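# Stabilization of Nonlinear Systems under Majority Sensor Attacks: Exact Conditions and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-feedback stabilization of discrete-time nonlinear systems when an omniscient attacker controls $q$ of the $p$ sensors, for any $q<p$. For plants whose state is determined in finite time by any $p-q$ sensors, we give a necessary and sufficient condition for semiglobal practical stabilization. We then consider smooth plants with individually observable sensors and bounded inputs that leave the equilibrium fixed. A test on the linearization decides whether the state can be brought, locally, within a constant multiple of the noise level $\delta$. When the test fails, no controller does better than order $\sqrt\delta$.

The exponent $1/2$ is sharp for sampled control-affine plants of dimension $n\ge2$ with a drift of constant nonnegative divergence, two or more generic divergence-free input fields vanishing at the origin, and sensors with nonzero gradient there. With fast enough sampling and a large enough fixed input bound, local accuracy of order $\delta$ is possible exactly when $q<(1-1/n)p$. For every larger $q\le p-1$, a controller that knows $\delta$ achieves $\delta^\gamma$ for any $\gamma<1/2$ chosen in advance, and $\sqrt\delta$ if the drift preserves volume. These plants may be exponentially unstable, and the controllers use no secret signal.

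**Keywords:** nonlinear observers; multi-observer; sensor attacks; output feedback; ensemble control.

## 1. Introduction

A feedback loop that receives its measurements over a network acts on whatever the network delivers. When sensors are taken over, the loop itself carries the attack into the plant. The usual defense is redundancy, and the basic design question is how many sensors may be lost.

For state estimation, the answer is well understood. The state of a linear system can be reconstructed under $q$ attacks exactly when it is observable from every $p-2q$ sensors [1–3]. Yang, Murguia, Kuijper and Nešić [4] extended the multi-observer estimator of [2] to general nonlinear plants; see also [5, 6]. These results all require $q<p/2$. For linear plants, control is no easier: stabilization under attack with sufficiently fast decay implies that the state can be reconstructed [1]. Dynamic watermarking [7] avoids the need for an honest majority by injecting a signal that the attacker does not know.

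The closest work is that of Tan, Ong, Tabuada and Ames [8, 9]. They observe that observability from $p-q$ sensors leaves finitely many plausible states, and they impose a safety constraint on all of them. For nonlinear plants without further redundancy, their guarantee assumes that this constraint remains feasible. To our knowledge, neither the number of attacks under which a nonlinear plant can be stabilized nor the achievable accuracy beyond $q=p/2$ has been determined.

Our starting point is the observer bank of [4]. That scheme selects one estimate from the bank, and the selection is what requires an honest majority. We keep a list of estimates and use the input to drive all of them to the origin. We obtain three results.

- **Exact condition (Theorem 1).** Given finite-time observers for all sets of $p-q$ sensors, we characterize semiglobal practical stabilizability. If each sensor is observable on its own, the condition is that one input can steer $\lfloor p/(p-q)\rfloor$ copies of the plant. The critical fraction of attacked sensors is then one of $0,\frac12,\frac23,\frac34,\dots,1$.
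- **A gap in the noise gain (Theorem 2).** For smooth plants with individually observable sensors and bounded inputs that fix the equilibrium, the best local accuracy is either $O(\delta)$ or at least of order $\sqrt\delta$. The linearization decides which. If it cannot contract volume, the first case requires $q<(1-1/n)p$.
- **The square-root law (Theorem 3).** Suppose in addition that the input can prescribe the volume-preserving part of the dynamics up to second order, that volume grows slowly enough per step, and that $\delta$ is known. Then accuracy $\delta^\gamma$, for a prescribed $\gamma<1/2$, is achievable even with one intact sensor. Corollary 3 verifies these hypotheses for the sampled plants described in the abstract.

The main difficulty lies in the last result. Near the origin the plant is almost linear, so $n$ plausible states span a volume that the linear terms cannot reduce. The nonlinear terms are too weak at that scale to offset the instability. We therefore stretch a list of size $\eta$ to length $\eta^{2/3}$ and width $\eta^{4/3}$, where a quadratic term has an effect of order one, and then undo the stretch. A bounded number of such moves collapses any list of a given length. Noise of size $\eta^{4/3}$ is tolerated and the excursion has size $\eta^{2/3}$, which gives the exponent $1/2$.

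Several ingredients are known. Controllability of finite ensembles of points is studied in [10], and multiple transitivity of groups generated by polynomial shears in [11]. Our scale schedule resembles the zooming of [12]. The lower bounds use the standard attack in which sensors simulate another copy of the plant [1].

Section 2 fixes notation. Section 3 treats general plants, Section 4 the linear noise gain, and Section 5 the square-root law. Section 6 concludes.

## 2. Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $B_r$ for the closed ball of radius $r$ about the origin. The standard basis vectors are $e_i$, and $\partial_i$ denotes $e_i$ regarded as a vector field. For an index set $J$, the vector $y^J$ collects the entries $y_i$ with $i\in J$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on time, the initial state, the noise level or the attack.

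## 3. Multi-Observer Controller (General Case)

Consider the system
$$
x^+=f(x,u)+d,\qquad y_i=h_i(x)+m_i+a_i,\quad i\in\{1,\dots,p\},\tag{1}
$$
with state $x\in\mathbb R^n$, input $u$ in an arbitrary set $U$, disturbance $d$, sensor noise $m_i$ and attack signal $a_i$. The maps $f(\cdot,u)$ and $h_i$ are continuous. We denote by $\phi(k,\xi,u)$ the solution from $\xi$ under the input sequence $u$ with $d=0$.

A *controller* is any deterministic rule that computes $u(k)$ from $y(0),\dots,y(k)$. A run has *noise level* $\delta$ if $|d(k)|\le\delta$ and $|m_i(k)|\le\delta$ for all $i$ and $k$.

**Assumption 1.** There is a fixed unknown set $W$ with $\operatorname{card}(W)\le q<p$ such that $a_i\equiv0$ for $i\notin W$. The remaining attack signals are arbitrary.

Let $\mathcal J$ be the family of sensor sets of cardinality $p-q$, and let $J^*\in\mathcal J$ be disjoint from $W$. Define
$$
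N=\binom pq,\qquad L=\Big\lfloor\frac p{p-q}\Big\rfloor .
$$
Thus $L$ is the largest number of pairwise disjoint members of $\mathcal J$.

**Assumption 2.** There is an input sequence $v$ of length $\tau\ge1$, with $f(0,v(j))=0$ for all $j$, such that
$$
O_J(\xi):=\big(h^J(\phi(j,\xi,v))\big)_{0\le j<\tau}
$$
is injective for every $J\in\mathcal J$.

Let $Y^J$ be the readings of the sensors in $J$ while $v$ is applied. For a closed ball $B$, consider the finite-time observer
$$
\hat x_J=\phi(\tau,\hat\xi_J,v),\qquad \hat\xi_J\in\arg\min_{\xi\in B}|Y^J-O_J(\xi)|.\tag{2}
$$
A continuous injective map on a compact set has a uniformly continuous inverse. Hence, for initial states in $B$, the errors of $\hat\xi_{J^*}$ and $\hat x_{J^*}$ tend to zero uniformly as $\delta\to0$.

**Definition 1.** System (1) is *$q$-stabilizable* if there is $\beta\in\mathcal{KL}$ with the following property. For all $R,\epsilon>0$, there are a controller and $\delta>0$ such that
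$$
|x(k)|\le\beta(|x(0)|,k)+\epsilon,\qquad k\ge0,\tag{3}
$$
for every $x(0)\in B_R$, every attack satisfying Assumption 1, and noise level $\delta$.

A *scenario* is a nonempty family $\mathcal A\subseteq\mathcal J$ together with points $\xi_J$, $J\in\mathcal A$. Under an input $u$, it has a *conflict* at time $t$ if
$$
h_i(\phi(t,\xi_J,u))\ne h_i(\phi(t,\xi_{J'},u))
$$
for some $J,J'\in\mathcal A$ and some $i\in J\cap J'$.

**Definition 2.** System (1) has the *steering property* if there is $\beta_0\in\mathcal{KL}$ with the following property. For every scenario, every $\epsilon>0$ and every $T\in\mathbb N$, there are an input $u$ and a time $t\le T$ such that
$$
|\phi(k,\xi_J,u)|<\beta_0(|\xi_J|,k)+\epsilon,\qquad J\in\mathcal A,\quad 0\le k\le t,\tag{4}
$$
and either $t=T$ or there is a conflict at time $t$.

This is an open-loop, noise-free property. The input must steer all the candidate states, or else make two of them disagree about a shared sensor.

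**Theorem 1.** *Let Assumptions 1 and 2 hold. Then system (1) is $q$-stabilizable if and only if it has the steering property.*

**Proof:** *Necessity.* Fix a scenario and $\epsilon$. Take a controller for tolerance $\epsilon/2$ and a radius $R\ge\max_J|\xi_J|$. Until the first conflict, feed it the readings $y_i(k)=h_i(\phi(k,\xi_J,u))$, where $J$ is any member of $\mathcal A$ containing $i$ and $u$ is the input that the controller generates. Sensors outside all members report zero.

For each $J\in\mathcal A$, these are the readings of a noise-free run with $x(0)=\xi_J$ in which the complement of $J$ is attacked. The state at the first conflict depends only on earlier readings. Thus (3) gives (4), with $\beta_0=\beta$, up to and including that time.

*Sufficiency.* Choose $\alpha\in\mathcal K$ with $\alpha(s)\ge s$ and $|\phi(j,\xi,v)|\le\alpha(|\xi|)$ for $j\le\tau$. Define
$$
\beta_1(s,j)=2^{\tau-j}\alpha(s)+\beta_0\big(\alpha(s),\max\{j-\tau,0\}\big),\qquad \omega(s)=\beta_1(s,0),
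$$
$$
\beta(s,k)=\omega^N\big(\beta_1(\omega^N(s),k/N)\big),
$$
where $\omega^N$ is the $N$-fold composition. Then $\beta\in\mathcal{KL}$.

Given $R$ and $\epsilon$, put $R'=\omega^N(R)+1$. Choose $r\in(0,R]$ with $\omega^N(r)\le\epsilon/2$, and then $T$ with $\beta_1(R',\tau+T)\le r/2$. Consider compositions of at most $N$ maps $s\mapsto\beta_1(s,j)+\eta$, with integers $0\le j\le\tau+T$. Choose $\eta\in(0,r/2]$ so small that, on $[0,R]$, each such composition exceeds its value for $\eta=0$ by at most $\min\{1,\epsilon/2\}$.

For each $\mathcal A$, the scenarios with points in $B_{\alpha(R')}$ form a compact set. Apply the steering property to each of them, with horizon $T$ and tolerance $\eta/2$. Both (4) and the presence of a conflict are open conditions on the points. Hence finitely many plans $(u,t)$ serve all these scenarios. There is also $g>0$ such that each plan with $t<T$ ends, for the scenarios it serves, with two predictions of a shared sensor differing by more than $g$.

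**Algorithm 1.** Set $\mathcal A=\mathcal J$ and repeat the following cycle.

1. Apply $v$, and compute $\hat x_J$ for $J\in\mathcal A$ from (2) with $B=B_{R'}$.
2. Apply a plan $(u,t)$ that serves the scenario $(\hat x_J)_{J\in\mathcal A}$.
3. If $t<T$, delete every $J$ for which the current reading of some sensor $i\in J$ differs from $h_i(\phi(t,\hat x_J,u))$ by at least $g/2$.

There are finitely many plans, so continuity gives $\delta>0$ with the following property. In a cycle that starts from $x_0\in B_{R'}$ with $J^*\in\mathcal A$, the set $J^*$ is not deleted, and the state after $j$ steps satisfies
$$
|x|\le\beta_1(|x_0|,j)+\eta.\tag{5}
$$

Call a cycle *complete* if $t=T$. By (5), a complete cycle ends in $B_r$. Every other cycle deletes a member of $\mathcal A$, so there are at most $N-1$ of those. Each time $k$ is therefore separated from time zero, or from the end of the latest complete cycle, by at most $N$ cycles or parts of cycles. By induction, all cycles start in $B_{R'}$.

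Suppose no complete cycle has ended by time $k$. Then one of these at most $N$ pieces has length at least $k/N$, and composing (5) gives $|x(k)|\le\beta(|x(0)|,k)+\epsilon/2$. Otherwise, composing (5) gives $|x(k)|\le\omega^N(r)+\epsilon/2\le\epsilon$. ∎

Say that the plant *steers $l$ copies* if there is $\beta_0\in\mathcal{KL}$ such that, for any $l$ points, any $\epsilon>0$ and any $T$, one input satisfies the bound in (4) for all these points and all $k\le T$. Let $L^*\in\{0,1,\dots,\infty\}$ be the supremum of such $l$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and suppose that $O_{\{i\}}$ is injective for every $i$. Then system (1) is $q$-stabilizable if and only if $L\le L^*$, that is,*
$$
\frac qp<\frac{L^*}{L^*+1},
$$
*where the right side is $1$ if $L^*=\infty$.*

**Proof:** A scenario on $L$ disjoint sets has no conflicts, which gives necessity. Conversely, a scenario with at most $L$ distinct points can be steered by hypothesis. If it has more, two members with different points must share a sensor. Then $v$ produces a conflict before time $\tau$, and the states obey the bound $2^{\tau-k}\alpha(|\xi_J|)$ until then. ∎

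### 3.1 Application Example

**Example 1.** Let $f(x,u)=Ax+Bu$ with unconstrained inputs. Suppose that $(A,B)$ is stabilizable, $A$ is not Schur, and each sensor is linear and observable. One copy can be steered. The difference of two copies evolves as $A^k(\xi_1-\xi_2)$ whatever the input, so $L^*=1$. Corollary 1 recovers the bound $q<p/2$. The bound arises because a linear plant gives the input no influence on the difference between two states.

## 4. Stabilization with Linear Noise Gain

We now turn to inputs that act on the coefficients of the dynamics, as in bilinear systems and parametric actuation. The results of Sections 4 and 5 are local unless stated otherwise.

**Assumption 3.** We have $f(0,u)=0$ for all $u\in U$. On some ball $B_{r_0}$ with $r_0\le1$, the maps $f(\cdot,u)$ are $C^2$, with first and second derivatives bounded uniformly in $u$. The maps $h_i$ are $C^1$.

Let $A(u)$ be the Jacobian of $f(\cdot,u)$ at zero. For a finite input sequence $w$, let $A_w$ be the corresponding transition matrix. Fix $\Lambda\ge2$ and $b>0$ such that, on $B_{r_0}$, each $f(\cdot,u)$ is $\Lambda$-Lipschitz and $|f(x,u)-A(u)x|\le b|x|^2$. While the state stays in this ball,
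$$
|x(k)|\le\Lambda^k(|x(0)|+\delta).\tag{6}
$$

**Assumption 4.** There is an input sequence $v$ of length $\tau$ such that, for every $i$, the Jacobian of $O_{\{i\}}$ at zero has rank $n$.

Each $O_{\{i\}}$ then has a Lipschitz inverse on a small ball $B_{r_1}\subseteq B_{r_0}$. Run the observer (2) for each single sensor, with $B=B_{r_1}$. For initial states in this ball and small $\delta$, every intact sensor satisfies
$$
|\hat x_i-x(\tau)|\le c_1\delta\tag{7}
$$
for some constant $c_1$.

We reduce the $p$ estimates to a list of $L$ points. For $l=1,\dots,L$, choose $J_l\in\mathcal J$, disjoint from the sets already chosen, so as to minimize the diameter of $\{\hat x_i:i\in J_l\}$. Let $z_l$ be any of the estimates indexed by $J_l$.

**Lemma 1.** *If (7) holds for all intact sensors, then $|z_l-x(\tau)|\le3c_1\delta$ for some $l$.*

**Proof:** Fewer than $p-q$ sensors are left over, so $J^*$ meets some $J_l$. Take the first such $l$. The set $J^*$ was available at that stage, so the estimates in $J_l$ have diameter at most $2c_1\delta$. One of them satisfies (7). ∎

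**Definition 3.** The linearization is *$L$-contractible* if, for any $\xi_1,\dots,\xi_L\in\mathbb R^n$, some finite input sequence $w$ satisfies $|A_w\xi_l|\le|\xi_l|/2$ for all $l$.

For $L=1$, this is a form of the pointwise stabilizability studied for switched linear systems in [13].

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold.*

*(i) If the linearization is $L$-contractible, there are $r,\delta_0,C>0$, $\lambda\in(0,1)$ and a controller, independent of $\delta$, such that*
$$
|x(k)|\le C\lambda^k|x(0)|+C\delta\tag{8}
$$
*for all $k$, all attacks, all $x(0)\in B_r$ and all noise levels $\delta\le\delta_0$.*

*(ii) Otherwise, there are $c,\delta_0>0$ with the following property. For every controller, every $\delta\in(0,\delta_0]$ and every $k_0$, some run with $x(0)=0$ and noise level $\delta$ has $|x(k)|>c\sqrt\delta$ at a time $k>k_0$.*

**Proof:** (i) Put $\kappa=1/(4\Lambda^\tau)$. By iterating Definition 3, any $L$ unit vectors can be mapped into the interior of $B_\kappa$. By compactness, finitely many sequences $w$ suffice for this.

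The controller repeats the following cycle. It applies $v$, forms the list $z_1,\dots,z_L$, and applies one of these sequences with $|A_wz_l|\le\kappa|z_l|$ for all $l$.

Let $x_0$, $x_1$ and $x_2$ be the states at the start of the cycle, after $v$, and after $w$. Lemma 1 gives $|A_wx_1|\le\kappa|x_1|+C\delta$. With (6), for small $|x_0|$ and $\delta$,
$$
|x_2|\le|A_wx_1|+C|x_1|^2+C\delta\le\big(\tfrac14+C|x_0|\big)|x_0|+C\delta .
$$
For suitable $r$ and $\delta_0$, the ball $B_r$ is thus mapped into itself and $|x_2|\le|x_0|/2+C\delta$. The cycles have bounded length, so (8) follows from (6).

(ii) There are unit vectors $\xi_1,\dots,\xi_L$ with $\max_l|A_w\xi_l|>1/2$ for every $w$. Put $\epsilon=\sqrt{\delta/(2b)}$, which is at most $r_0$ for small $\delta$, and put $\mu=\delta/(2\Lambda\epsilon)$. Define $x_l(k)=0$ for $k\le k_0$, and
$$
x_l(k_0+1)=\delta\xi_l,\qquad x_l(k+1)=(1+\mu)A(u(k))x_l(k),\quad k>k_0 .
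$$
Here $u$ is the input that the controller generates from the following readings. Take disjoint sets $J_1,\dots,J_L\in\mathcal J$. Each sensor $i\in J_l$ reports $h_i(x_l(k))$, and the remaining sensors report zero.

While $|x_l(k)|\le\epsilon$, the sequence $x_l$ solves (1) with
$$
|d|\le\mu\Lambda\epsilon+b\epsilon^2=\delta .
$$
On the other hand, $\max_l|x_l(k)|\ge\frac12\delta(1+\mu)^{k-k_0-1}$, which tends to infinity. Let $l$ be an index whose sequence leaves $B_\epsilon$ first. Up to that time, the readings are those of an admissible run with true state $x_l$ and with the complement of $J_l$ attacked. ∎

**Corollary 2.** *Under the assumptions of Theorem 2, suppose that $|\det A(u)|\ge1$ for all $u$. Then case (ii) holds whenever $q\ge(1-1/n)p$.*

**Proof:** The condition on $q$ is equivalent to $L\ge n$. By Hadamard's inequality, no $A_w$ can halve all vectors of an orthonormal basis. ∎

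### 4.1 Application Example

***Bilinear systems.*** If $f$ and $h$ are linear in $x$, the proof of Theorem 2 applies with infinite radii and no quadratic remainder. Estimate (8) is then global. In case (ii), $\epsilon$ can be chosen arbitrarily, so the attacker can drive the state out of any ball.

**Example 2.** Let $n\ge2$ and
$$
x^+=Aux+d,\qquad u\in SO(n),\qquad h_i(x)=c_i^\top x,
$$
where $|\det A|\ge1$ and all $c_i\ne0$. The input can give each new row of an observability matrix any direction, so Assumption 4 holds. Let $s_1\le\dots\le s_n$ be the singular values of $A$. Let $l^*$ be the largest $l$ with $s_1\cdots s_l<1$, or zero if there is none.

Take an orthonormal frame of $l^*$ vectors. At each of $l^*$ steps, align it with the first $l^*$ right singular vectors, shifting the order cyclically. The frame stays orthogonal and is scaled by $s_1\cdots s_{l^*}<1$. Conversely, no step decreases $(l^*+1)$-dimensional volume. Hence (8) is achievable if and only if
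$$
\frac qp<\frac{l^*}{l^*+1}.
$$
For $n=10$ and $A=\operatorname{diag}(\frac12,\dots,\frac12,2^{10})$, the plant doubles volume at every step. It nevertheless tolerates every attacked fraction below $90\%$, and none from $90\%$ on.

## 5. Stabilization beyond the Linear Threshold

We now show that quadratic terms remove the threshold, at essentially the price identified in Theorem 2(ii). For $n\ge2$, define the shears $S_c(x)=x+cx_1^2e_2$ and the compact family
$$
\mathcal E=\{M\in SL_n(\mathbb R):|M|\le2\}\cup\{S_c:|c|\le1\}.
$$

**Assumption 5.** We have $n\ge2$, and there are $\rho\ge1$ and $b'>0$ such that, for every $\psi\in\mathcal E$, some $u_\psi\in U$ satisfies
$$
|f(x,u_\psi)-\rho\psi(x)|\le b'|x|^3,\qquad x\in B_{r_0}.
$$

The factor $\rho$ is an expansion that the input need not be able to remove. One step may stand for a sampling period, in which case $u_\psi$ is an input waveform. Section 5.1 verifies the assumption for plants with two generic input fields.

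**Theorem 3.** *Let Assumptions 1 and 3–5 hold.*

*(i) For each $\gamma\in(0,1/2)$ there is $\rho_*>1$, depending only on $n$, $L$ and $\gamma$, with the following property. If $\rho\le\rho_*$, there are $r,\delta_0,C,\alpha>0$ and $\lambda\in(0,1)$ such that, for each noise level $\delta\in[0,\delta_0]$, a controller depending on $\delta$ ensures*
$$
|x(k)|\le\lambda^k(|x(0)|+\delta)^\alpha+C\delta^\gamma\tag{9}
$$
*for all $k$, all attacks and all $x(0)\in B_r$.*

*(ii) If $\rho=1$, the same holds with (9) replaced by*
$$
|x(k)|\le Ce^{-c\sqrt k}+C\sqrt\delta .\tag{10}
$$

The proof needs some notation. Let $V_k$ be the space of divergence-free vector fields whose components are homogeneous polynomials of degree $k$. Let $G_K$ be the Lie group of $K$-jets at zero of maps that fix zero and have Jacobian determinant $1+O(|x|^K)$. It is connected, because $\psi(x)\mapsto\psi(tx)/t$ retracts it onto $SL_n(\mathbb R)$. Its Lie algebra is
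$$
\mathfrak g_K=V_1\oplus\dots\oplus V_K,
$$
with brackets truncated at degree $K$. We use three classical facts.

- **(F1)** Each $V_k$ is irreducible under the action of $V_1\cong\mathfrak{sl}_n$ [14, §15.3].
- **(F2)** If $X_1,\dots,X_s$ generate the Lie algebra of a connected Lie group, every group element is a finite product of factors $\exp(tX_i)$. Some such product, as a function of its parameters, is a submersion at some point [15, Chs. 2–3].
- **(F3)** A finite semialgebraic function of $\kappa\in(0,1/2]$ is $O(\kappa^{-\nu})$ as $\kappa\to0$, for some $\nu$ [16, §2.6].

A *word of length $\ell$* is a composition of $\ell$ factors, each of which belongs to $SL_n(\mathbb R)$ or equals $S_1$. Identity factors are allowed.

**Lemma 2.** *There are $\ell,\nu_0\ge1$, depending only on $n$ and $L$, with the following property. For every $\kappa\in(0,1/2]$, any $L$ points of $B_1$ are mapped into $B_\kappa$ by a word of length $\ell$ whose linear factors have norm at most $\kappa^{-\nu_0}$.*

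**Proof:** *Step 1: words realize all jets.* For $G=\operatorname{diag}(t,1/t,1,\dots,1)$ we have
$$
G^{-1}S_cG=S_{ct^3}.\tag{11}
$$
Hence every $S_c$ is a word of length three. Also, any invertible matrix is the product of a matrix $\operatorname{diag}(1,t,1,\dots,1)$ and an element of $SL_n(\mathbb R)$. It follows that conjugation by any invertible matrix turns a word into a word at most three times as long.

By (F1), the Lie algebra generated by $V_1$ and $x_1^2\partial_2$ contains $V_2$. If it contains $V_k$, it contains
$$
[x_1^2\partial_2,\;x_2^k\partial_1]=kx_1^2x_2^{k-1}\partial_1-2x_1x_2^k\partial_2\ne0,
$$
and hence $V_{k+1}$. By (F2), every element of $G_K$ is the $K$-jet of a word.

*Step 2: polynomial shears are limits of words of bounded length.* For $j\ge2$, let $T_j(x)=x+x_1^je_2$, and choose a word $\Psi$ with $\Psi(x)=T_j(x)+O(|x|^{j+1})$. The matrix $\Delta_t=\operatorname{diag}(t,t^j,\dots,t^j)$ commutes with $T_j$. Therefore
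$$
\Delta_t^{-1}\Psi\Delta_t=T_j+O(t)\qquad(t\to0)
$$
uniformly on compact sets, and the words on the left have bounded length.

Now write $x=(s,w)\in\mathbb R\times\mathbb R^{n-1}$. Let $P$ be a vector polynomial of degree at most $L$ with $P(0)=0$. The map
$$
(s,w)\mapsto(s,w-P(s))\tag{12}
$$
is a composition of $L$ maps, each of which is in $SL_n(\mathbb R)$ or is linearly conjugate to some $T_j$ with $j\le L$. It is thus a locally uniform limit of words whose length is bounded in terms of $n$ and $L$.

*Step 3: collapse.* Given $L$ points, rotate them so that the distinct ones among them and the origin have distinct first coordinates. By Lagrange interpolation, a map (12) sends them all onto the first axis. A diagonal element of $SL_n(\mathbb R)$ then sends them into the interior of $B_\kappa$. By Step 2, some word of a fixed length $\ell$ does the same.

This is an open condition on the points. By compactness of $B_1^L$, for each $\kappa$ a finite bound on the linear factors suffices for all configurations. The infimum of these bounds is a nonincreasing function of $\kappa$. Since $\ell$ is fixed, this function is semialgebraic, by the Tarski–Seidenberg theorem. Now apply (F3), enlarging the exponent if necessary. ∎

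The next lemma executes such a word at scale $\eta$ using only maps from $\mathcal E$.

**Lemma 3.** *There is $\nu\ge1$, depending only on $n$ and $L$, with the following property. Let $\rho\ge1$, $0<\eta\le\kappa\le1/2$ and $z_1,\dots,z_L\in B_\eta$, and put $\bar\omega=\kappa^\nu\eta^{4/3}$. There are $\psi_0,\dots,\psi_{T-1}\in\mathcal E$, with $T\le\nu\log_2(1/\eta)$, such that every solution of*
$$
x(k+1)=\rho\psi_k(x(k))+\omega(k),\qquad|\omega(k)|\le\bar\omega,\qquad\min_l|x(0)-z_l|\le\bar\omega,
$$
*satisfies*
$$
|x(k)|\le\rho^T\kappa^{-\nu}\eta^{2/3}\quad(0\le k\le T),\qquad|x(T)|\le2\rho^T\kappa\eta .\tag{13}
$$

**Proof:** Put $X(k)=x(k)/(\rho^k\eta)$. In this variable, a linear step $M$ acts as $M$, and a step $S_c$ at time $k$ acts as $S_{c\rho^k\eta}$. The initial offset and the error at each step are at most
$$
\Omega=\kappa^\nu\eta^{1/3}.
$$
Take the word given by Lemma 2 for the points $z_l/\eta$. We implement its factors one at a time.

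*Linear factors.* Write $M=QP$ in polar form, and let $j=\lceil\nu_0\log_2(1/\kappa)\rceil$. Apply $P^{1/j}$ for $j$ steps, and then $Q$. These maps belong to $\mathcal E$, and every product of consecutive ones has norm at most $\kappa^{-\nu_0}$. The block acts as
$$
X\mapsto MX+e,\qquad|e|\le(j+1)\kappa^{-\nu_0}\Omega .
$$

*The factor $S_1$.* Let $H=\operatorname{diag}(2,\frac12,1,\dots,1)$ and $a=\lceil\frac13\log_2(1/\eta)\rceil$. Apply $H$ for $a$ steps. At the time $k$ then reached, apply $S_c$ with
$$
c=\frac1{8^a\rho^k\eta}\le1 .
$$
Finally, apply $H^{-1}$ for $a$ steps. By (11), $H^{-a}S_{8^{-a}}H^a=S_1$.

Refer the errors of the first $a$ steps to the start of the block, and the remaining errors to its end. Since $|H^{\pm i}|=2^i$ and $2^a\le2\eta^{-1/3}$, the block acts as
$$
X\mapsto S_1(X+e)+e',\qquad|e|,|e'|\le2^{a+1}\Omega\le4\kappa^\nu .
$$
Each intermediate value has the form $H^iY$ with $0\le i\le a$, where $Y$ is within $4\kappa^\nu$ of $X$ or of $S_1(X+e)$.

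*Accumulation of errors.* Put $\nu_1=2\nu_0+2$ and take $\nu\ge\nu_1$. All block errors are then at most $\kappa^{\nu-\nu_1}\le1$. The $\ell$ factors have degree at most two and coefficients at most $\kappa^{-\nu_0}$. Hence their arguments and values, with or without these errors, have norm at most $\kappa^{-\nu_2}$, where $\nu_2$ depends only on $\ell$ and $\nu_0$.

On that ball, each factor has Lipschitz constant at most $\kappa^{-\nu_3}$, where $\nu_3=\nu_0+\nu_2+2$. The total error at time $T$ is therefore at most
$$
(2\ell+1)\,\kappa^{\nu-\nu_1-\ell\nu_3},
$$
which is at most $\kappa$ for large $\nu$. Thus $|X(T)|\le2\kappa$.

Values inside a block are at most $(\kappa^{-\nu_0}+2^a)(\kappa^{-\nu_2}+1)$, which is at most $\kappa^{-\nu}\eta^{-1/3}$ for large $\nu$. Finally,
$$
T\le\ell\max\{j+1,2a+1\}\le\nu\log_2(1/\eta)
$$
for large $\nu$, because $\eta\le\kappa\le1/2$. Returning to $x$ gives (13). ∎

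**Proof of Theorem 3:** Let $\nu$ be given by Lemma 3. We define a contraction factor $\kappa$, a next scale $\eta'$ and an excursion bound $R$, all as functions of the scale $\eta$.

For (i), choose $\epsilon>0$ so small that $\epsilon(\nu+1)\le1/12$ and
$$
\chi:=\tfrac23-\epsilon(\nu+1)\ge\gamma\big(\tfrac43+\epsilon\nu\big).
$$
Set
$$
\rho_*=2^{\epsilon/(2\nu)},\qquad\kappa=\eta^\epsilon,\qquad\eta'=\eta^{1+\epsilon/4},\qquad R=\eta^\chi .
$$
Then $\rho^T\le\eta^{-\epsilon/2}$ in Lemma 3, and $3\chi>\frac43+\epsilon\nu$.

For (ii), set
$$
\kappa=\frac1{8\Lambda^\tau},\qquad\eta'=\frac\eta2,\qquad R=\kappa^{-\nu}\eta^{2/3}.
$$

In both cases, $\bar\omega=\kappa^\nu\eta^{4/3}$ is an increasing function of $\eta$. There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, we have $\eta\le\kappa\le1/2$ and
$$
\rho^T\kappa^{-\nu}\eta^{2/3}\le R\le r_1,\qquad b'R^3\le\frac{\bar\omega}2,\qquad\bar\omega\le\frac\eta{2\Lambda^\tau},\qquad2\rho^T\kappa\eta\le\frac{\eta'}{2\Lambda^\tau}.\tag{14}
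$$
Put $c_2=\max\{3c_1,2\}$, and let $\eta_*$ be the scale at which $\bar\omega=c_2\delta$. Choose $\delta_0$ so that $\eta_*\le\eta_0$ and (7) applies, and put $r=\eta_0/(2\Lambda^\tau)$.

**Algorithm 2.** Set $\eta=\eta_0$ and repeat the following cycle.

1. Apply $v$, form the list $z_1,\dots,z_L$ of Lemma 1, and project each point onto $B_\eta$.
2. Apply the inputs $u_{\psi_0},\dots,u_{\psi_{T-1}}$ given by Lemma 3 for this list.
3. Replace $\eta$ by $\max\{\eta',\eta_*\}$.

We claim that each cycle starts with $|x|\le\eta/(2\Lambda^\tau)$ and stays in $B_R$. The starting bound holds for the first cycle by the choice of $r$. Suppose it holds for the current one.

By (6) and (14), the state stays in $B_\eta$ during Step 1. Projection onto $B_\eta$ therefore does not increase any distance to the true state, and one point of the list is within $3c_1\delta\le\bar\omega$ of it.

During Step 2, the plant obeys the recursion of Lemma 3 with $|\omega(k)|\le b'|x(k)|^3+\delta$. This is at most $\bar\omega$ whenever $|x(k)|\le R$. Since $x(k)$ depends only on earlier errors, induction on $k$ gives (13) throughout Step 2. By (14), the state stays in $B_R$ and ends with $|x|\le\eta'/(2\Lambda^\tau)$. This proves the claim.

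A cycle lasts at most $\tau+\nu\log_2(1/\eta)$ steps. In case (i), $\log(1/\eta)$ grows geometrically until $\eta_*$ is reached. A cycle with $\eta>\eta_*$ therefore ends by time $C\log(1/\eta)$. During such a cycle, $|x(k)|\le\eta^\chi\le\lambda_0^k$ for a fixed $\lambda_0<1$. Combining this with (6) gives
$$
|x(k)|\le\big(\lambda_0^{1-\alpha}\Lambda^\alpha\big)^k(|x(0)|+\delta)^\alpha,
$$
and the base is less than one for small $\alpha>0$. Once $\eta=\eta_*$, we have $|x(k)|\le\eta_*^\chi\le(c_2\delta)^\gamma$. This proves (9).

In case (ii), the cycle with $\eta=2^{-j}\eta_0>\eta_*$ ends by time $C(j+1)^2$. During it, $|x(k)|\le C2^{-2j/3}\le Ce^{-c\sqrt k}$. Once $\eta=\eta_*$, we have $|x(k)|\le C\eta_*^{2/3}\le C\sqrt\delta$. This proves (10). ∎

### 5.1 Application Example

***Sampled control-affine systems.*** Consider
$$
\dot x=f_0(x)+\sum_{j=1}^{n_u}u_jg_j(x),\qquad x\in\mathbb R^n,\quad n\ge2,\tag{15}
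$$
where the vector fields are smooth and vanish at zero. Suppose that
$$
\operatorname{div}f_0\equiv\sigma\ge0,\qquad\operatorname{div}g_j\equiv0,\qquad\nabla h_i(0)\ne0,\tag{16}
$$
with $\sigma$ constant. For a sampling period $T_s$ and an input bound $\bar u$, let $U$ consist of the piecewise constant waveforms on $[0,T_s]$ bounded by $\bar u$. Let $f(\cdot,u)$ in (1) be the flow of (15) over one period, defined near the origin.

Sensors are indispensable for these plants. If all of them are attacked, the attacker can make the input independent of the state, and a flow with nonnegative divergence cannot map a ball into a smaller one.

**Corollary 3.** *Suppose that (16) holds and that the 2-jets of the fields $g_j$ generate $\mathfrak g_2$. Fix $p$ and $\gamma\in(0,1/2)$. There are $T_s$ and $\bar u$ such that, under Assumption 1, the sampled plant has the following properties.*

*(a) If $q<(1-1/n)p$, some controller achieves (8).*

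*(b) If $(1-1/n)p\le q\le p-1$, the lower bound of Theorem 2(ii) holds. Controllers depending on $\delta$ achieve (9), and (10) is achievable if $\sigma=0$.*

*For $n_u\ge2$, the generation condition holds for all 2-jets outside a proper algebraic subset.*

**Proof:** For any $T_s$ and $\bar u$, Assumption 3 holds and $\det A(u)=e^{\sigma T_s}\ge1$. We verify Assumption 5 with $\rho=e^{\sigma T_s/n}$.

Write $f_0(x)=(\sigma/n)x+\tilde f_0(x)$, and substitute $t=T_ss$, $u(t)=w(s)/T_s$ and $x=e^{\sigma t/n}z$. Then
$$
\frac{dz}{ds}=e^{-\sigma T_ss/n}\Big(T_s\tilde f_0+\sum_jw_j(s)g_j\Big)\big(e^{\sigma T_ss/n}z\big).
$$
The right side is divergence-free and vanishes at zero. The 2-jet of its time-one map is thus an element $E(T_s,w)\in G_2$, and the map $f(\cdot,u)$ is $\rho$ times this time-one map.

For $T_s=0$, the system is driftless. By (F2), $E(0,\cdot)$ is a submersion at some point of a finite-dimensional space of piecewise constant inputs. Appending a fixed product of exponentials moves its value there to any prescribed $\psi\in G_2$. By the implicit function theorem, $E(T_s,\cdot)$ covers a fixed neighborhood of $\psi$, using bounded $w$, for all small $T_s$.

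Finitely many of these neighborhoods cover $\mathcal E$. Hence, for every small $T_s$, some finite $\bar u$ realizes the 2-jets of all maps $\rho\psi$ with $\psi\in\mathcal E$. Taylor's theorem gives Assumption 5.

All matrices $\rho Q$ with $Q\in SO(n)$ are now available as linearizations, so Assumption 4 follows as in Example 2. Choose $T_s$ so small that $\rho<2^{1/(n-1)}$ and $\rho\le\rho_*$ for every $L\le p$. Any $n-1$ vectors can be rotated into the hyperplane $x_1=0$. There they are contracted by repeated use of
$$
\rho\operatorname{diag}\big(2,2^{-1/(n-1)},\dots,2^{-1/(n-1)}\big).
$$
The linearization is therefore $(n-1)$-contractible. Part (a) follows from Theorem 2, and part (b) from Corollary 2 and Theorem 3.

Failure to generate $\mathfrak g_2$ is an algebraic condition, so for the last assertion it suffices to exhibit one generating pair. Take
$$
g_1=\sum_i\lambda_ix_i\partial_i,\qquad g_2=\sum_{i\ne j}x_j\partial_i+x_1^2\partial_2,\qquad\sum_i\lambda_i=0.\tag{17}
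$$
The terms of $g_2$ are eigenvectors of $\operatorname{ad}_{g_1}$, with eigenvalues $\lambda_j-\lambda_i$ and $2\lambda_1-\lambda_2$. These are pairwise distinct for generic $\lambda_i$ with zero sum. By Vandermonde's determinant, each term then lies in the generated algebra. The linear terms generate $V_1$, and (F1) gives $V_2$. ∎

**Example 3.** Consider the exponentially unstable plant
$$
\dot x_1=x_1+u_1x_1+u_2x_2,\qquad\dot x_2=x_2-u_1x_2+u_2(x_1+\theta x_1^2),
$$
in which every sensor measures $x_1$.

For $\theta=0$, the plant is bilinear. Once $q\ge p/2$, the attacker can drive its state out of any ball using arbitrarily small disturbances, by Corollary 2 and Section 4.1.

For every $\theta\ne0$, the argument following (17) applies, with eigenvalues $-2$, $2$ and $3$. Given $p$ and $\gamma<1/2$, Corollary 3 provides a sampling period and a fixed input bound for which the plant is locally stabilized to accuracy $O(\delta^\gamma)$ with $p-1$ sensors attacked.

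## 6. Conclusion

An honest majority is needed to select the correct estimate from an observer bank, but a nonlinear plant can sometimes be stabilized without making that selection. Given finite-time observers for all sets of $p-q$ sensors, we have characterized when semiglobal practical stabilization is possible. For smooth plants with individually observable sensors and bounded inputs that fix the equilibrium, the best local accuracy is either $O(\delta)$ or at least of order $\sqrt\delta$. For the generic sampled plants of Corollary 3, the transition occurs at the attacked fraction $1-1/n$, and the exponent $1/2$ remains sharp down to a single intact sensor.

The sharpness is exact when the drift preserves volume. For volume-expanding drifts, we approach the exponent $1/2$ by shortening the sampling period and raising the input bound. The optimal exponent for a given bound remains open. Algorithm 2 also requires a known noise level, and its plans and constants come from compactness arguments. Computing them efficiently is a further problem.
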